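# No Weighted-Regret Learning without Agreeing on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ players, each of whom picks one of $K$ arms in every round and learns its cost after a delay that only she observes. If they all have no weighted-regret for the same weight sequence, then the expected weighted distribution of play approaches the set of coarse correlated equilibria, even when the delays make the ordinary regret linear. Existing algorithms take this sequence as an input, tuned to a bound on everyone's delays. We ask what is possible when nothing about the delays is shared. We give one algorithm such that, for every profile of finite delays, all players who run it have no weighted-regret for a common non-increasing weight sequence that none of them is told. We then find the price of not being told. Let $L$ count the successive feedback round trips that all players complete within $T$ rounds. With shared delays, the average weighted-regret is $O(\sqrt{K\log K/L})$. With private delays and $T=L^c$, for any fixed $c>1$, its minimax value is $\Theta(\min\{1,\sqrt{\log K/\log L}\})$. Hence accuracy $\varepsilon$ takes $K^{\Theta(1/\varepsilon^2)}$ round trips. The same rate holds for non-increasing weights and at least linear delays when $\log T=L^c$. We also determine how much synchronization signals help, and show that no vanishing bound in terms of $L$ alone exists.

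## 1. Introduction

Consider several agents who interact repeatedly and learn the outcomes of their decisions through separate channels. Each agent knows which of her own outcomes are still pending. She cannot tell whether the others are up to date or are still waiting to hear about their first move.

When delays grow linearly with time, no algorithm has sublinear regret. Bistritz, Zhou, Chen, Bambos and Blanchet (2022) showed that learning can survive this. They weight round $t$ by $\eta_t$, and prove that if every player has no weighted-regret, then the expected weighted distribution of play converges to the set of coarse correlated equilibria (CCE).

Their theorem allows a different delay sequence for each player, but it needs one weight sequence for all. Their algorithms use this sequence as the step-size, so it is fixed in advance from a common bound on the growth of the delays. The same paper gives a doubling trick that frees a single player from prior knowledge of her delays. However, two players who adapt to different delays end up with different step-sizes. Do the players have to agree on the weights at all? If not, what do they lose?

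We let an observer choose the weights. The observer knows all the delays, but does not see the costs and tells the players nothing.

Our first main contribution is to show that agreement is unnecessary. One algorithm, whose only input is $K$, has no weighted-regret for a continuum of weight sequences at once. For every profile of finite delays, however fast they grow, one of these sequences serves all the players.

Our second main contribution is to show that the price is exponential. Players who know each other's delays reach average weighted-regret $\varepsilon$ after $O(K\log K/\varepsilon^2)$ feedback round trips. With private delays, $K^{\Theta(1/\varepsilon^2)}$ round trips are necessary and sufficient when the horizon is a fixed superlinear power of their number. Our upper and lower bounds stay within a factor $O(\sqrt{\log^*T})$ at all longer horizons. They also give a tight trade-off with the number of synchronization signals.

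Our third main contribution is to show that some dependence on the horizon is unavoidable. For any fixed number of round trips, a long enough horizon forces constant average weighted-regret.

### 1.1 Previous Work

The closest work is Bistritz et al. (2022). Its conditions $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2d_t<\infty$ tie the common weights to the delays of every player. By Cauchy–Schwarz, they also require $\sum_t1/d_t=\infty$. We need neither shared knowledge nor a growth condition.

For one player and unweighted regret, Zimmert and Seldin (2020) and György and Joulani (2021) adapt to unknown delays. Ryabchenko et al. (2026) bound the weighted regret under delays when each weight is revealed together with the feedback. In games, Héliou et al. (2020) prove convergence under sublinear delays and a monotonicity assumption. Esposito et al. (2026) obtain optimal self-play and adversarial regret in zero-sum games with unknown delays. For player-dependent delays, their players communicate which feedback they have received. To our knowledge, the problem of reaching common weights without such information has not been studied.

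Several of our tools have precedents. Weinberger and Ordentlich (2002) and Joulani et al. (2013) run undelayed learners along disjoint chains of rounds; we replace the chains by a fixed, infinitely branching forest. Estimating costs over batches is standard (Awerbuch and Kleinberg, 2004), as is regret for finite or countable families of weightings (Lehrer, 2003; Blum and Mansour, 2007). Letting an integer encode its predecessors is in the spirit of Maurey and Rosenthal (1977), and our code lengths follow Elias (1975).

The information step of our main lower bound is a variant of the data-processing argument of Hadar et al. (2019) for estimating correlations. Its combinatorial step resembles the card paradox in Littlewood (1953). Our last lower bound applies Ramsey's theorem to a distributed problem, as Naor and Stockmeyer (1995) do, through the compactness argument of Paris and Harrington (1977).

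### 1.2 Outline

Section 2 defines the problem and summarizes the results. Section 3 presents the algorithm and its guarantees. Section 4 presents the lower bounds, and Section 5 concludes. The three longer proofs are in the appendix.

## 2. Problem Formulation

There are $N\ge2$ players with $K\ge2$ arms each. We write $[m]=\{1,\dots,m\}$. In round $t$, player $n$ picks an arm $a_t$ and incurs the cost $l_t^{(a_t)}$, where $l_t\in[0,1]^K$. We omit $n$ from actions and costs. She receives this cost, with its timestamp, at the start of round $t+d_t^n$, where $1\le d_t^n<\infty$. The *delay profile* $\boldsymbol d=(d_t^n)$ is fixed in advance.

An adaptive adversary may choose $l_t$ based on the earlier actions. An oblivious adversary fixes all costs in advance. Both may know $\boldsymbol d$.

**Definition 1.** For weights $\eta_t\ge0$ that are not all zero on $[T]$, the *average weighted-regret* of player $n$ is
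$$R_n(\eta,T)=\sup\ \mathbb E\left\{\max_{i\in[K]}\frac{\sum_{t\le T}\eta_t\big(l_t^{(a_t)}-l_t^{(i)}\big)}{\sum_{t\le T}\eta_t}\right\},$$
where the supremum is over adaptive adversaries. She has *no weighted-regret* if $R_n(\eta,T)\to0$.

In a finite game, the other players form an adaptive adversary. So if $\rho_T$ is the $\eta$-weighted empirical distribution of the action profiles, then $\mathbb E\{\rho_T\}$ is an $\varepsilon$-CCE with $\varepsilon=\max_nR_n(\eta,T)$.

We count feedback round trips in the usual way for asynchronous systems.

**Definition 2.** The *checkpoints* of $\boldsymbol d$ are $e_1=1$ and
$$e_{k+1}=\max\{t+d_t^n:\ t\le e_k,\ n\in[N]\}.$$
The *depth* of $\boldsymbol d$ at horizon $T$ is the number of checkpoints in $[T]$.

The depth is $T$ if $d_t^n=1$, and $1+\lfloor\log_2T\rfloor$ if $d_t^n=t$.

**Definition 3.** A *scheme* consists of an algorithm for each player, which sees only her own feedback, and a rule that maps $\boldsymbol d$ to weights. A scheme *with $S$ signals* also maps $\boldsymbol d$ to at most $S$ rounds, at the end of which all players hear a signal with no content. The *value* of a scheme is the supremum of $\max_nR_n(\eta,T)$ over profiles of depth at least $L$.

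Let $V_S(T,L)$ be the infimum of the values of schemes with $S$ signals, and let $V=V_0$. Define $V^\downarrow(T,L)$ like $V(T,L)$, but with non-increasing weights and only for profiles with $d_t^n\ge t$ for all $t,n$.

The quantity $V^\downarrow$ describes the regime for which Bistritz et al. (2022) introduced weighted-regret: the weights do not increase, and the ordinary regret is linear. There the depth is at most $1+\log_2T$, so $\log_2T$ plays the role of the horizon.

### 2.1 Results and Contribution

Theorem 1 gives no weighted-regret for every delay profile. Table 1 summarizes the finite-horizon results.

| Setting | Range | Average weighted-regret |
|---|---|---|
| Shared delays | all $T$ | $O\big(\sqrt{K\log K/L}\big)$ |
| Private delays, $V$ | $L^{1+\delta}\le T\le L^{1/\delta}$ | $\Theta\big(\sqrt{\log K/\log L}\big)$ |
| Non-increasing weights, $V^\downarrow$ | $L^{1+\delta}\le\log_2T\le L^{1/\delta}$ | $\Theta\big(\sqrt{\log K/\log L}\big)$ |
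| With signals, $V_S$ | as for $V$, and $K,S+1\le L^{1/12}$ | $\Theta\big(\sqrt{\log K/((S+1)\log L)}\big)$ |
| Private delays, $V$ | $L$ fixed, $T\to\infty$ | at least $1/8-o(1)$ |

*Table 1: Rates for $K\le L$ and fixed $0<\delta<1/2$ (Proposition 1, Corollary 1 and Theorem 4).*

The first row is a simple benchmark. It uses that EXP3-IX has expected regret $O(\sqrt{mK\log K})$ over $m$ undelayed rounds against an adaptive adversary. This follows by integrating the tail bound of Neu (2015, Theorem 1).

**Proposition 1.** *If all players know $\boldsymbol d$ and its depth is at least $L$, they can achieve $\max_nR_n(\eta,T)=O(\sqrt{K\log K/L})$. If $d_t^n\ge t$ for all $t,n$, the weights can be taken non-increasing.*

**Proof.** Run EXP3-IX on the rounds $e_1,\dots,e_L$, and weight only these rounds, equally. The non-increasing case is proved after Lemma 1. ∎

## 3. Exponential Weights on a Forest

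Divide time into *windows* $I_j=(t_{j-1},t_j]$, where $0=t_0<t_1<\cdots$. A *forest* gives each positive integer at most one parent, which is a smaller positive integer. A *branch* is a sequence $j_1<j_2<\cdots$ that starts at a root and moves from parent to child. It is *timely* if, for every $k$, all feedback from $I_{j_k}$ reaches all players by the first round of $I_{j_{k+1}}$.

In each window, a player learns only from the ancestors of that window. She does not know which branches are timely, but she learns along all of them at once.

> **Algorithm 1: Exponential weights on a forest**
>
> **Initialization:** Fix the windows and the forest. Let $\gamma_j=|I_j|^{-1/3}$.
>
> **For $j=1,2,\dots$ do**
>
> 1. Let $j_1<\dots<j_{k-1}$ be the ancestors of $j$. If the player has received all her feedback from their windows, set $q_j^{(i)}\propto\exp\big(-\sqrt{8\log K/k}\,\sum_{r<k}\hat l_{j_r}^{(i)}\big)$. Otherwise let $q_j$ be uniform.
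> 2. In each round of $I_j$, draw a fresh arm with probabilities $p_j^{(i)}=(1-\gamma_j)q_j^{(i)}+\gamma_j/K$.
> 3. Once the feedback from $I_j$ is complete, set
> $$\hat l_j^{(i)}=\min\Big\{1,\ \frac1{|I_j|}\sum_{t\in I_j}\frac{l_t^{(i)}1_{\{a_t=i\}}}{p_j^{(i)}}\Big\}.$$
>
> **End**

**Lemma 1 (Weighted-Regret Bound on a Branch).** *Let $j_1<j_2<\cdots$ be a timely branch with at least $m\ge1$ nodes.*

1. *For every player and every adaptive adversary,*
$$\mathbb E\Big\{\max_i\sum_{k\le m}\frac1{|I_{j_k}|}\sum_{t\in I_{j_k}}\big(l_t^{(a_t)}-l_t^{(i)}\big)\Big\}\le2\sqrt{m\log K}+3K\sum_{k\le m}\gamma_{j_k}.\tag1$$

2. *Suppose $\beta_j=t_{j-1}/t_j\le1/2$ for all $j$. Put $j_0=0$ and $\eta_t=1/t_{j_k}$ for $t_{j_{k-1}}<t\le t_{j_k}$, with $\eta_t=0$ after the branch ends. If exactly $m$ windows of the branch end by round $T$, then $\sum_{t\le T}\eta_t\ge m/2$ and*
$$R_n(\eta,T)\le4\sqrt{\frac{\log K}m}+\frac2m+\frac2m\sum_{k\le m}\big(3K\gamma_{j_k}+2\beta_{j_k}\big).\tag2$$

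**Proof.** Let $\bar l_j$ be the mean of $l_t$ over $I_j$. Before truncation, $\hat l_j^{(i)}-\bar l_j^{(i)}$ is an average of $|I_j|$ martingale differences with second moments at most $K/\gamma_j$. Truncation only reduces the error, so
$$\mathbb E\|\hat l_j-\bar l_j\|_\infty\le\sqrt{K^2/(\gamma_j|I_j|)}=K\gamma_j .$$
Also $\mathbb E\,l_t^{(a_t)}\le\mathbb E\langle q_j,l_t\rangle+\gamma_j$ for $t\in I_j$. The left side of (1) is therefore at most
$$\mathbb E\Big\{\max_i\sum_{k\le m}\big(\langle q_{j_k},\hat l_{j_k}\rangle-\hat l_{j_k}^{(i)}\big)\Big\}+(2K+1)\sum_{k\le m}\gamma_{j_k}.$$
On a timely branch, the $q_{j_k}$ are the iterates of exponential weights with step-sizes $\sqrt{8\log K/k}$. Its regret on any $m$ vectors in $[0,1]^K$ is at most $\sqrt{2m\log K}+\sqrt{(\log K)/8}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). This proves (1).

For part 2, the restriction of $\eta$ to $(t_{j_{k-1}},t_{j_k}]$ has mass in $[1-\beta_{j_k},1]$. Its $\ell_1$ distance from the uniform distribution on $I_{j_k}$ is at most $2\beta_{j_k}$. The rounds in $(t_{j_m},T]$ have mass at most 1. Add these errors to (1) and divide by $m/2$. ∎

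To finish Proposition 1, take $t_j=e_j$ and let $j-2$ be the parent of $j$. Both branches are timely. Since $e_{j+1}\ge2e_j$, we have $|I_{j+1}|\ge\max\{|I_j|,2^{j-1}\}$. So the weights equal to $1/|I_j|$ on $I_j$ for $j\le L$, and zero afterwards, are non-increasing. Summing (1) over the two branches gives $R_n=O(\sqrt{\log K/L}+K/L)$, which suffices because $R_n\le1$.

With private delays, the forest must be chosen without knowing the profile. The next lemma provides it. Let $\log^*z$ be the number of base-2 logarithms needed to bring $z$ to at most 1, and define
$$\kappa(H,L)=1+\log^*(\log H/\log L).$$

**Lemma 2 (A Universal Forest).** *There are a forest and a constant $c>0$ such that:*

1. *Every node has infinitely many children.*
2. *For every set $X$ of at least two integers in $[1,H]$, some branch with at least $\lfloor c\log|X|/\kappa(H,|X|)\rfloor$ nodes lies strictly between $\min X$ and $\max X$, and has at least two points of $X$ strictly between any two consecutive nodes.*

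**Proof.** See Appendix A. ∎

From now on, Algorithm 1 uses this forest.

### 3.1 No Weighted-Regret Property for Arbitrary Delays

**Theorem 1.** *Let every player run Algorithm 1 with $t_j=j!$ for $j\ge1$. For every delay profile there is a positive non-increasing sequence $\eta$, with $\sum_t\eta_t=\infty$, for which every player has no weighted-regret.*

**Proof.** Let $j_1=1$. Given $j_k$, all feedback from $I_{j_k}$ arrives in finite time. By Lemma 2, $j_k$ has a child $j_{k+1}$ whose window starts after that time. This defines an infinite timely branch. Use the weights of Lemma 1. As $T\to\infty$ we have $m\to\infty$. Since $\gamma_j\to0$ and $\beta_j\to0$, the right side of (2) tends to zero. ∎

These weights depend only on the delays. By Theorems 1 and 2 of Bistritz et al. (2022), $\mathbb E\{\rho_T\}$ then converges to the set of CCE in every finite game. In a finite two-player zero-sum game, the weighted action frequencies converge in $L^1$ to the set of Nash equilibria.

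### 3.2 Weighted-Regret at a Finite Horizon

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $L\ge C$, let $2\le w\le\sqrt L$ be an integer, and let $\boldsymbol d$ have depth at least $L$ at horizon $T$.*

1. *For Algorithm 1 with $t_j=jw$, there are weights such that*
$$\max_nR_n(\eta,T)\le C\sqrt{\frac{\kappa(T,L)\log K}{\log L}}+\frac{8K}{w^{1/3}}.\tag3$$
2. *If $d_t^n\ge t$ for all $t,n$, then for Algorithm 1 with $t_j=w^j$ $(j\ge1)$ there are non-increasing weights that satisfy (3) with $\kappa(\log_2T,L)$ in place of $\kappa(T,L)$.*
3. *If $S+1\le L^{1/12}$ and $\kappa(T,L)\le(\log L)/C$, then with $S$ signals the first term of (3) can be divided by $\sqrt{S+1}$.*

In parts 1 and 2, the players need not know $T$, $L$ or $N$. They can set $w=\lceil(16K/\varepsilon)^3\rceil$ from the target accuracy $\varepsilon$ alone.

**Proof.** Let $X$ index the windows that lie within $[T]$ and contain a checkpoint. Each window contains at most $w$ checkpoints. In part 2 this holds because checkpoints at least double and $1+\log_2w\le w$. Hence $|X|\ge\sqrt L-1\ge L^{1/3}$. Moreover, $X\subseteq[1,H]$, where $H=T$ in part 1 and $H=\log_2T$ in part 2. Note that $\kappa(H,L^{1/3})\le\kappa(H,L)+2$.

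Take the branch that Lemma 2 gives for $X$. Two checkpoints lie between any two consecutive windows of this branch, so it is timely. If the guaranteed length is zero, then the right side of (3) exceeds 1 for large $C$. Otherwise the length is $m=\Omega(\log L/\kappa(H,L))$. Part 1 follows from (1), with equal weights on the windows of the branch. Part 2 follows from (2), since $|I_j|\ge w$ and $\beta_j\le1/w$.

For part 3, split $X$ into $S+1$ consecutive groups of size at least $L^{1/3}$. Lemma 2 gives a branch of length $\Omega(\log L/\kappa(T,L))$ within each group. Send a signal at the end of each of the first $S$ branches. On hearing a signal at the end of window $j$, the players append the branch ending at $j$ to a common list. In step 1 of the algorithm, they place this list before the ancestors of the current window. Two points of $X$ separate successive branches, so their concatenation is timely, and the proof of (1) applies to it unchanged. ∎

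## 4. The Price of Private Delays

Algorithm 1 extracts only about $\log L$ learning steps from $L$ round trips. The main result of this section is that no scheme does better.

**Theorem 3.** *For every $\delta>0$ there are $c_\delta,L_\delta>0$ such that, for all $L\ge L_\delta$, $N,K\ge2$ and $S\ge0$:*

1. *If $T\ge L^{1+\delta}$, then $V_S(T,L)\ge c_\delta\min\Big\{1,\sqrt{\frac{\log K}{(S+1)\log L}}\Big\}$.*
2. *If $\log_2T\ge L^{1+\delta}$, then $V^\downarrow(T,L)\ge c_\delta\min\Big\{1,\sqrt{\frac{\log K}{\log L}}\Big\}$.*

*This holds even if the adversary is oblivious, feedback arrives in order and reveals the whole cost vector, and each player knows her own delays in advance.*

**Proof.** See Appendix B. ∎

In the proof, each player's feedback stalls on the gaps of her own random Cantor set. The adversary hides the best arm in a correlation of size $\alpha$ between one player's costs and the other player's delays. Now draw a round according to the weights. Its index is the only message that the observer can pass to the player acting in that round, and it has $O(\log L)$ bits. Finding the best arm takes $\Omega(\log K/\alpha^2)$ bits. The observer cannot escape by weighting only harmless rounds, because in every round the hidden arm has a positive edge on average over the two players.

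**Corollary 1.** *Fix $0<\delta<1/2$ and let $L$ be large enough. In the ranges of Table 1,*
$$V,\ V^\downarrow=\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log K}{\log L}}\Big\}\Big),\qquad V_S=\Theta\Big(\sqrt{\tfrac{\log K}{(S+1)\log L}}\Big),$$
*with constants that depend only on $\delta$.*

**Proof.** The lower bounds are Theorem 3. If $K>L^{1/12}$, the trivial upper bound 1 suffices for $V$ and $V^\downarrow$. Otherwise apply Theorem 2 with $w=\lfloor\sqrt L\rfloor$. Then $\kappa$ is bounded, and $Kw^{-1/3}=O(L^{-1/12})$ is of lower order. ∎

### 4.1 Long Horizons

At longer horizons, our bounds on $V$ and $V^\downarrow$ differ by a factor $O(\sqrt\kappa)=O(\sqrt{\log^*T})$. The next theorem shows that $\kappa$ cannot simply be deleted from (3). It also shows that the convergence in Theorem 1 cannot be uniform in terms of the depth.

**Theorem 4.** *For every $L$ and all $N,K\ge2$, we have $\liminf_{T\to\infty}V(T,L)\ge1/8$.*

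**Proof.** See Appendix C. ∎

### 4.2 Equilibria without a Regret Guarantee

Theorems 3 and 4 concern the weighted-regret guarantee, which protects a player whatever the others do. They do not bound the distance from a CCE when all players follow a protocol. In fact, the two goals are exponentially far apart under private delays. The following observation uses the rollback idea from self-stabilization (Awerbuch and Varghese, 1991).

**Proposition 2.** *For every $m$ there are bandit algorithms with the following property. In every fixed finite game with deterministic costs, and for every profile of depth at least $m^2$, the expected empirical distribution of the last $m$ rounds is an $O(\sqrt{K\log K/m})$-CCE.*

**Proof.** Each player fixes a random seed for $m$ steps of EXP3-IX. The seeds determine an undelayed run. Give round $t$ the index $k\in[m]$ with $k\equiv t \pmod m$. In that round, each player reruns her algorithm and plays its $k$-th action. As the cost of step $i<k$, she uses the latest round of index $i$ whose feedback she has, or zero if there is none.

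Call a round of index $k$ *correct* if its action profile is the $k$-th profile of the undelayed run. Rounds of index 1 are always correct. Suppose all rounds of index at most $k$ are correct from $e_r$ on. The $m$ rounds starting at $e_r$ cover all indices, and their feedback arrives by $e_{r+m}$. So rounds of index $k+1$ are correct from $e_{r+m}$ on. Hence all rounds from $e_{m^2-m+1}$ on are correct, and these include the last $m$ rounds. ∎

## 5. Conclusions

Players can have no weighted-regret for common weights without sharing the weights, a delay bound or any message. One algorithm does this for all finite delays. Its rate is exponentially slower than with shared delays, and this loss is inherent. At polynomial horizons, the optimal rate is that of $\Theta(\log L)$ undelayed full-information steps, and each synchronization signal buys $\Theta(\log L)$ more.

We did not determine the exact dependence on $T$ between the ranges of Corollary 1 and Theorem 4. The regime $L=T^{1-o(1)}$ and the optimal rates for convex action sets also remain open.

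## Appendix A. Proof of Lemma 2: A Universal Forest

### A.1 The Construction

A *pattern* is a tuple $P=(s,g_1,\dots,g_m)$ with $m\ge1$, $s\in\{\pm1\}$ and integers $0=g_0<g_1<\dots<g_m$. Let
$$b(P)=\Big\lceil3m+2\sum_{k\le m}\log_2(g_k-g_{k-1})\Big\rceil\le m\big(4+2\log_2(g_m/m)\big),\tag4$$
where the inequality uses concavity. Call $P$ *cheap* if $b(P)<g_1$.

We use two kinds of labels. Each positive integer $p$ is a label of length $p+4$. Each pair $(P,k)$, with $P$ cheap and $k\in[m]$, is a label of length $b(P)$. The sum of $2^{-\text{length}}$ over all labels is at most
$$\frac1{16}+\sum_{m\ge1}2m\,8^{-m}\Big(\sum_{g\ge1}g^{-2}\Big)^m\le\frac1{16}+2\sum_{m\ge1}m4^{-m}=\frac1{16}+\frac89<1.$$
By Kraft's theorem, there is a prefix-free binary code with these lengths. A positive integer *carries* a label if its binary expansion, read from the least significant digit and padded with zeros, starts with the codeword of that label. Each integer carries at most one label. The integers that carry a given label of length $b$ form a residue class modulo $2^b$.

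If $j$ carries $p$ and $j>p$, let $p$ be its parent. This proves part 1.

Now fix a cheap $P$ and write $b=b(P)$. Let $o_1<\dots<o_m$ be the numbers $s2^{g_1},\dots,s2^{g_m}$ in increasing order. They are distinct multiples of $2^b$. Let $\omega_k\in[0,2^b)$ be the residue of the label $(P,k)$, and put $c_k=o_k+\omega_k$. Then $c_1<\dots<c_m$. If $j$ carries $(P,k)$ with $k\ge2$, let its parent be $j-c_k+c_{k-1}$, provided this is positive. That parent carries $(P,k-1)$. All remaining integers are roots.

For an integer $x$, let $x'=2^b\lfloor x/2^b\rfloor$. The number $x'+c_k$ differs from $x+o_k$ by less than $2^b\le2^{g_1-1}$. If all these numbers are positive, they form a branch. We have shown:

$(*)$ *If $P$ is cheap and the open intervals $x+s\cdot(2^{g_k-1},2^{g_k+1})$, $k\in[m]$, contain only positive numbers, then there is a branch that consists of $m$ nodes, one from each interval.*

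### A.2 Many Scales around One Point

By decreasing $c$, we may assume that $|X|$ is large. Let $X_0=X$. While $|X_i|\ge2$, cut the convex hull of $X_i$ into four equal intervals, and let $X_{i+1}$ be the points of $X_i$ in a most populated one. The process ends at a single point $x$ after at least $\log_4|X|$ steps.

Let $y_i$ be a point of $X_i$ farthest from $x$. Then
$$|y_{i+1}-x|\le\tfrac14\operatorname{diam}X_i\le\tfrac12|y_i-x|.$$
So the nonzero distances $|y_i-x|$ lie in distinct dyadic ranges. At least half of the corresponding points lie on the same side $s\in\{\pm1\}$ of $x$. We obtain integers $0\le f_1<\dots<f_{h'}\le\log_2H$, with $h'\ge\frac14\log_2|X|$, and points
$$z_i\in X\cap\big(x+s\cdot[2^{f_i},2^{f_i+1})\big).$$

Let $h=\lfloor(h'-1)/4\rfloor\ge\frac1{20}\log_2|X|$, and put $\phi_i=f_{4i}$ for $i\in[h]$. Consider the intervals $x+s\cdot(2^{\phi_i-1},2^{\phi_i+1})$. They all lie strictly between $x$ and $z_{4h+1}$. The points $z_{4i+1}$ and $z_{4i+2}$ lie between the $i$-th interval and the next one. By $(*)$, it remains to find a long cheap pattern with sign $s$ whose exponents are among the $\phi_i$.

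### A.3 Finding a Cheap Pattern

Write $\kappa=\kappa(H,|X|)$. Let $J=C_0\kappa$ for a large integer constant $C_0$, and let $m=\lfloor h/J\rfloor$. Take $c\le1/(20C_0)$, so that a branch of length $m$ suffices. We may assume $m\ge1$.

Put $u_r=\phi_{rm}/m\ge r$ for $r\le J$. Suppose that none of the patterns $(s,\phi_{rm+1},\dots,\phi_{(r+1)m})$ with $16\le r<J$ is cheap. By (4),
$$mu_r<\phi_{rm+1}\le m(4+2\log_2u_{r+1}).$$
Since $u_r\ge16$, this gives $u_{r+1}/4>2^{u_r/2-4}\ge2^{u_r/4}$. Hence $\log^*(u_J/4)\ge J-16$. On the other hand,
$$u_J\le\frac{\log_2H}m\le\frac{2J\log_2H}h\le40J\,\frac{\log H}{\log|X|}.$$
Therefore $J\le\kappa+\log^*J+O(1)$, which is false when $C_0$ is large. So one of these patterns is cheap. ∎

## Appendix B. Proof of Theorem 3: The Price of Private Delays

Fix a scheme with value $v$, and let $\mu$ denote its weights normalized to sum to 1 on $[T]$. We use two facts, here and in Appendix C.

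**(F1)** *If all feedback from the rounds before $s$ reaches all players by round $s'\ge s$, then $[s,s']$ contains a checkpoint.* This is clear for $s=1$. Otherwise, take the successor of the last checkpoint before $s$.

**(F2)** *Consider a profile that counts toward the value. If some player receives no feedback from an interval $I\subseteq[T]$ during $I$, then $\mu(I)\le2v$.* To see this, set all costs to zero outside $I$. On $I$, give one uniformly random arm cost 0 and the others cost 1. The expected average weighted-regret is $(1-1/K)\mu(I)$.

We prove both parts together, with $S=0$ in part 2. We may assume $v\le1/4$.

### B.1 The Delays

Choose an integer $B\ge32$, depending only on $\delta$, such that $\lambda=B/16$ satisfies $B\le\lambda^{1+\delta/2}$. Let $h$ be the least integer with $\lambda^{h-1}\ge2L$. For large $L$,
$$M:=B^h\le B^2(2L)^{1+\delta/2}\le L^{1+\delta}.$$
Take the ordered $B$-ary tree of height $h$. Its $i$-th leaf stands for round $i$ in part 1, and for the rounds $[2^{i-1},2^i)$ in part 2. Each node is then an interval of rounds, and the root is $[T_0]$ for some $T_0\le T$.

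For $n\in\{1,2\}$, give each node $u$ a bit $b_n(u)$. It is 1 at the root and 0 at the leaves. All other bits are independent Bernoulli$(1/4)$ variables. A node is *$n$-open* if $b_n=1$ at that node and at all its ancestors. Let $O_n$ be the set of $n$-open nodes.

The *blocks* of player $n$ are the nodes outside $O_n$ whose parent is in $O_n$. They partition $[T_0]$. We treat $(T_0,T]$ as one more block. The feedback from a block $[s,s')$ arrives at round $s'$ in part 1, and at round $2s'$ in part 2. Any further players copy the delays of player 1, and $d_t^n=t$ for $t>T$. In part 2, all delays satisfy $d_t^n\ge t$. The profile, the weights and the signals are functions of $(O_1,O_2)$.

Let $Z$ count the nodes of level $h-1$ in $O_1\cap O_2$. By (F1), each such node contains a checkpoint, so the depth is at least $Z$. The variable $Z$ is a generation size of a Galton–Watson process with Binomial$(B,1/16)$ offspring. Thus
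$$\mathbb EZ=\lambda^{h-1}\ge2L,\qquad\operatorname{Var}Z\le(\mathbb EZ)^2/(\lambda-1)\le(\mathbb EZ)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Z\ge L)\ge1/8$.

Given all the bits, draw a round $\tau$ from $\mu$. By (F2), the event $\mathcal E=\{Z\ge L,\ \tau\le T_0\}$ has probability at least $1/16$.

### B.2 Choosing a Player

For $u\in O_n$, put $\xi_u^n=b_{3-n}(u)-1/4$. Given $(O_1,O_2)$, its mean is:

- $3/4$ if $u$ is open for the other player;
- $-1/4$ if $u$ is a block of the other player;
- $0$ otherwise, since the bit then has no effect on $(O_1,O_2)$.

For $t\le T_0$, let $u_n(t)$ be the deepest $n$-open node that contains $t$. Of the nodes $u_1(t)$ and $u_2(t)$, the one closer to the root is open for both players. Hence $\xi^1_{u_1(t)}+\xi^2_{u_2(t)}$ has conditional mean at least $1/2$, for every $t\le T_0$.

Let $Y_n=\xi^n_{u_n(\tau)}$ on $\mathcal E$, and $Y_n=0$ otherwise. Then $\mathbb EY_1+\mathbb EY_2\ge1/32$. Fix a player $n$ with $\mathbb EY_n\ge1/64$, and drop the index $n$ from $Y$, $O$, $\xi$ and $u(t)$.

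### B.3 The Costs

Let $0<\alpha\le1/B$, and draw $\theta\in[K]$ uniformly and independently. For $u\in O$, let $\boldsymbol\sigma_u$ be an array of signs $\sigma_z^{(i)}$, indexed by the arms $i$ and the children $z$ of $u$ that are blocks. Given the bits, $\tau$ and $\theta$, these arrays are independent. The density of $\boldsymbol\sigma_u$ with respect to the uniform distribution is
$$1+\alpha\,\xi_u\sum_z\sigma_z^{(\theta)}.\tag5$$
Set $l_t^{(i)}=(1-\sigma_z^{(i)})/2$ for $t\in z$, and $l_t=0$ for $t>T_0$. Given the profile, this is a mixture of oblivious adversaries that is independent of $\tau$.

Let $p_t$ be the distribution of the player's action in round $t$, given the profile and the costs. For $t\in z$, it depends only on $O$, the earlier signals and the signs of the blocks before $z$. Let $\bar p_t$ be its average when $\boldsymbol\sigma_{u(t)}$ is replaced by a uniform array. For $t>T_0$, let $\bar p_t$ be uniform.

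The regret against $\theta$ in a round $t\in z$ is
$$\tfrac12\sum_i\big(1_{\{i=\theta\}}-p_t^{(i)}\big)\sigma_z^{(i)}.$$
Integrate this against (5), starting with the signs of $z$, on which $p_t$ does not depend. Only the product of $\sigma_z^{(\theta)}$ with itself survives, and we get $\frac\alpha2\xi_{u(t)}(1-\bar p_t^{(\theta)})$. Since the guarantee of the scheme applies whenever $Z\ge L$,
$$v\ge\frac\alpha2\,\mathbb E\big\{Y\big(1-\bar p_\tau^{(\theta)}\big)\big\}.\tag6$$

### B.4 The Information in a Round Index

Let $W$ consist of $\min\{\tau,T_0+1\}$, the value of $Y$, and the set of signal times in $[T_0]$. Both $Y$ and $\bar p_\tau$ are functions of $(O,W,\boldsymbol\sigma)$. Let $\boldsymbol b$ list the other player's bits at the non-root nodes of $O$. Given $O$, these are independent Bernoulli$(1/4)$ variables. We claim that
$$I(W;\boldsymbol b\mid O)\le\Lambda:=\log\big(3(M+1)^{S+1}\big).\tag7$$

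In part 1, this holds because $W$ takes at most $e^\Lambda$ values. In part 2, non-increasing weights satisfy $\mu(t)\le1/t$. So $\mathbb P(W=(t,y)\mid O,\boldsymbol b)$ is at most $1/t$ for $t\le T_0$, and at most 1 for $t=T_0+1$. These bounds sum to at most $3(M+1)$. Normalizing them gives a fixed distribution from which every conditional law of $W$ has divergence at most $\Lambda$. This proves (7).

Let $Q$ be the law of $(O,W,\theta,\boldsymbol\sigma)$. Let $Q_0$ keep the law of $(O,W,\theta)$ and make all signs independent and uniform. We bound $D=\mathrm{KL}(Q\,\|\,Q_0)$ by the chain rule, revealing the arrays $\boldsymbol\sigma_u$ in a fixed order.

By convexity, the term of $u$ can only grow if we also condition on the bits $\boldsymbol b_{<u}$ of the earlier nodes. The earlier arrays are generated from $\theta$ and $\boldsymbol b_{<u}$ alone. So the conditional density of $\boldsymbol\sigma_u$ is then (5) with $\xi_u$ replaced by
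$$m_u=\mathbb E\{\xi_u\mid O,W,\boldsymbol b_{<u}\}.$$
Its divergence from the uniform distribution is at most its $\chi^2$ divergence, which is at most $B\alpha^2m_u^2$. At the root, $m_u^2\le1$. At the other nodes, Pinsker's inequality gives $2\,\mathbb Em_u^2\le I(W;\boldsymbol b_u\mid O,\boldsymbol b_{<u})$. Summing over $u$ for each value of $O$, and using (7), yields
$$D\le B\alpha^2(1+\Lambda/2).\tag8$$

### B.5 Completing the Proof

Under $Q_0$, the arm $\theta$ is independent of everything else, so $\mathbb E_{Q_0}\{Y\bar p_\tau^{(\theta)}\}=\mathbb EY/K$. Let
$$\Delta=\big|\mathbb E_Q\{Y\bar p_\tau^{(\theta)}\}-\mathbb EY/K\big|.$$
Pinsker's inequality gives $\Delta\le\sqrt{2D}$.

For large $K$ we need a second bound. Since $K^p\le1+(K-1)p$ on $[0,1]$, we have $\mathbb E_{Q_0}K^{\bar p_\tau^{(\theta)}}\le2$. The Donsker–Varadhan inequality then gives $(\log K)\,\mathbb E_Q\bar p_\tau^{(\theta)}\le D+\log2$. Hence
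$$\Delta\le\min\Big\{\sqrt{2D},\ \frac{D+\log2}{\log K}+\frac1K\Big\}.$$
Use the second bound when $K$ exceeds a large constant, and the first otherwise. It follows that, for some absolute $c_0>0$, the condition $D\le c_0\log K$ implies $\Delta\le1/256$. By (8), this condition holds for
$$\alpha=\min\Big\{\frac1B,\ \sqrt{\frac{c_0\log K}{B(1+\Lambda/2)}}\Big\}.$$
Now (6) gives
$$v\ge\frac\alpha2\Big(\Big(1-\frac1K\Big)\frac1{64}-\frac1{256}\Big)\ge\frac\alpha{512}.$$
Since $\Lambda=O_\delta((S+1)\log L)$, both parts follow. ∎

## Appendix C. Proof of Theorem 4: Long Horizons

Fix $\zeta>0$ and let $r=2L$. We show that, for all large enough $T$, every scheme has value $v\ge1/8-\zeta$. We count time backwards: *position* $x$ is round $T+1-x$.

For $Y=\{y_1<\dots<y_r\}\subseteq[T]$, define a profile as follows. Player 1 starts a new block at each position $y_i$ with $i$ odd, and player 2 does so for $i$ even. The feedback from a block arrives right after the block ends. Any further players copy player 1. By (F1), each interval $[y_{2k-1},y_{2k}]$ contains a checkpoint, so the depth is at least $L$. Let $\mu_Y$ be the normalized weights for this profile, viewed as a distribution on positions.

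### C.1 Confining the Weights

Let $\gamma=\zeta/(r+1)$. Color each set $A=\{z_0<\dots<z_r\}\subseteq[T]$ by the vector
$$\Big(\big\lfloor\mu_{A\setminus\{z_i\}}([1,z_i])/\gamma\big\rfloor\Big)_{i=0}^r.$$
The set of possible colors is finite and does not depend on $T$ or on the scheme.

For a set $\mathcal H=\{h_0<\dots<h_{2p}\}$, call $h_{2k-1}$ a *center*, with *cell* $C(h_{2k-1})=(h_{2k-2},h_{2k}]$. Call $\mathcal H$ *long* if its centers split into consecutive nonempty groups $G_1<\dots<G_r$ such that
$$|G_{i+1}|\ge(2^rrg_i/\zeta)^2\quad\text{for all }i<r,\tag9$$
where $g_i$ is the largest position in a cell of $G_i$. Every infinite set of positive integers has a long initial segment.

For all large $T$, every coloring with these colors has a long set $\mathcal H\subseteq[T]$ whose $(r+1)$-subsets all have the same color. Otherwise, König's lemma would give a coloring on all positive integers with no such set, contradicting the infinite Ramsey theorem. Fix such a set $\mathcal H$.

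Take any $Y$ with $y_i\in G_i$ for all $i$. Removing the cells $C(y_i)$ from $(h_0,h_{2p}]$ leaves at most $r+1$ intervals $(z,z']$. For each of them, $z,z'\in\mathcal H\setminus Y$, and no point of $Y$ lies between $z$ and $z'$. The sets $Y\cup\{z\}$ and $Y\cup\{z'\}$ have the same color, so $\mu_Y((z,z'])<\gamma$. Thus the cells other than the $C(y_i)$ have total weight at most $\zeta$. By (F2), each of $[1,h_0]$ and $(h_{2p},T]$ has weight at most $2v$. Therefore
$$\sum_{i\le r}\mu_Y(C(y_i))\ge1-4v-\zeta.\tag{10}$$

### C.2 The Costs

Draw $y_i\in G_i$ and $\theta\in\{\pm1\}$ uniformly and independently. Identify arm 1 with $+1$ and all other arms with $-1$. Fix one of the first two players. Let $\mathcal I$ be the set of indices $i$ for which $y_i$ starts a block of the other one.

Give each center $y$ of the groups $G_i$, $i\in\mathcal I$, a sign $\sigma_y$. Set $\sigma_{y_i}=\theta$, and let the remaining signs be independent and uniform. On the cell of such a center, action $a$ costs $(1-a\sigma_y)/2$. All other costs are zero.

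Let $\bar a_x\in[-1,1]$ be the player's mean action at position $x$, given the profile and the costs. Comparing with the action $\theta$ gives
$$v\ge\frac12\,\mathbb E\sum_{i\in\mathcal I}\ \sum_{x\in C(y_i)}\mu_Y(x)(1-\theta\bar a_x)-\zeta.\tag{11}$$

Fix $i\in\mathcal I$ and a position $x$ in a cell of $G_i$, and let $\mathcal J=\{j\in\mathcal I:j>i\}$. All cells of $G_i$ lie in one block of the player. So $\bar a_x$ depends only on $(y_j)_{j\notin\mathcal I}$ and on the signs of the groups $G_j$ with $j\in\mathcal J$. Given $Y$ and $\theta$, these signs have density $\prod_{j\in\mathcal J}(1+\theta\sigma_{y_j})$ with respect to the uniform distribution $U$.

Condition on $(y_j)_{j\notin\mathcal J}$, and let $f=\mu_Y(x)1_{\{x\in C(y_i)\}}\in[0,1]$. Expanding the density and averaging over $\theta$ gives
$$\mathbb E\{f\theta\bar a_x\}=\sum_{A\subseteq\mathcal J,\ |A|\text{ odd}}\mathbb E_U\{\bar a_x\psi_A\},\qquad\psi_A(\sigma)=\mathbb E_{(y_j)_{j\in\mathcal J}}\Big\{f\prod_{j\in A}\sigma_{y_j}\Big\}.$$
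The function $\psi_A$ is a combination of $\prod_{j\in A}|G_j|$ orthonormal monomials, each with a coefficient of size at most $\prod_{j\in A}|G_j|^{-1}$. By (9),
$$\|\psi_A\|_{L^2(U)}\le\prod_{j\in A}|G_j|^{-1/2}\le\frac\zeta{2^rrg_i}.$$
There are at most $2^r$ sets $A$, at most $g_i$ positions $x$, and at most $r$ indices $i$. So the terms with $\theta\bar a_x$ change the right side of (11) by at most $\zeta/2$, and
$$v\ge\frac12\,\mathbb E\sum_{i\in\mathcal I}\mu_Y(C(y_i))-\frac32\zeta.$$
Adding this inequality for the two players and using (10), we obtain $2v\ge\frac12(1-4v-\zeta)-3\zeta$. Hence $v\ge1/8-\zeta$. ∎
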